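# LIMIT LAWS OF RECURSIVE LOCAL POLYNOMIAL ESTIMATORS UNDER STRONG MIXING WITHOUT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive local polynomial estimator of a regression function and its derivatives is studied at a fixed point, for strongly mixing data and regularly varying bandwidths. We assume local anti-clustering and a mixing condition which, for $h_n=n^{-\nu}$ and $\alpha(k)=O(k^{-a})$, holds when $a>(1-\nu)/\nu$. The estimator then has the same limit laws as under independent sampling, for every normalization that makes single observations negligible. No moment of the response is needed. In a location-scale model with centered errors this yields stable limits, and the stochastic part of the estimator is asymptotically normal if and only if the errors are in the domain of attraction of the normal law. When the response has $\delta\ge2$ moments and the design has bounded conditional densities given the responses, the critical value of $a$ for the classical normal limit is found as a function of $\delta$ and $\nu$. Counterexamples show that neither exponent can be lowered.

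*Key words and phrases:* Recursive nonparametric estimation, local polynomial fitting, strongly mixing processes, infinite variance, domains of attraction.

## 1. Introduction

Kernel smoothers are often applied to time series with confidence statements designed for independent data. The usual justification is that observations falling in a small window tend to be far apart in time, which Hart (1996) called whitening by windowing.

Let $\xi_t=(X_t,Y_t)$ be a strictly stationary process in $\mathbb R^2$, let $f$ be the density of $X_t$, and let $m(u)=E(Y_t\mid X_t=u)$ when this exists. Vilar-Fernández and Vilar-Fernández (1998), hereafter VV, proposed to estimate $\beta=(m^{(j)}(x)/j!)_{0\le j\le p}$ by minimizing

$$\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j\Big)^2K_t,\qquad K_t=\frac1{h_t}K\Big(\frac{X_t-x}{h_t}\Big).\tag{1.1}$$

They proved joint asymptotic normality under strong mixing. Their theorem requires $\delta>2$ moments, a mixing exponent that diverges as $\delta\downarrow2$, and a further condition linking the bandwidth to the mixing rate.

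The nonrecursive counterpart is due to Masry and Fan (1997), and the recursive case $p=0$ to Roussas and Tran (1992). Later work has relaxed the bandwidth conditions; see Liebscher (2001), Neumann (2013) and El Machkouri *et al.* (2017, 2020). For recursive estimators with $p=0$, Amiri (2012) allows any mixing exponent $a>2$, given an exponential moment. To our knowledge, the available limit theorems for these random design estimators under strong mixing all require more than two moments, including the recent one of Schafgans and Zinde-Walsh (2026). This may appear unavoidable, since for ordinary partial sums no mixing rate suffices with two moments only (Herrndorf (1983)).

Whitening by windowing has been studied under weak dependence by Ango Nze *et al.* (2002), and by coupling under absolute regularity by Neumann (1998). For heavy tails, Peng and Yao (2004) treat fixed designs with linear process errors, and Lovas and Tukora (2026) replace the estimator by a median of means.

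In this paper we keep the estimator (1.1) and remove the moment condition. Under anti-clustering and a sufficient mixing rate, its limit laws are those of the independent case. In a location-scale model this gives stable limits and a necessary and sufficient condition for normality. Under the conditional density and moment assumptions of VV, now with $\delta=2$ allowed, we also find the critical mixing exponent for their theorem. For local linear fitting with $h_n=n^{-1/5}$ and $\delta=2.1$, for instance, the requirement $a>22$ becomes $a>42/13$.

The proofs rest on one comparison of characteristic functions, which borrows several ideas. Its telescoping is that of the Lindeberg method, as in Neumann (2013). Combining mixing with anti-clustering goes back to Leadbetter (1974) and, for stable limits, to Davis (1983). The damping factor that makes the comparison uniform is analogous to the one in Poisson approximation (Chen (1975)). We also use the quantile form of covariance bounds of Rio (1993).

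Section 2 recalls the algorithm, Section 3 states the limit theorems, and Section 4 shows that the mixing exponents are optimal. The proofs are in the Appendix.

## 2. Recursive algorithm

Put $\vec x_t=(1,X_t-x,\dots,(X_t-x)^p)'$ and

$$S_{(n)}=\frac1n\sum_{t=1}^nK_t\vec x_t\vec x_t',\qquad T_{(n)}=\frac1n\sum_{t=1}^nK_tY_t\vec x_t .$$

The estimator $\hat\beta_n$ is a solution of $S_{(n)}\hat\beta_n=T_{(n)}$, or $0$ if there is none. For $K\ge0$ a solution always exists. Since $K_t$ does not depend on $n$, VV obtain, for nonsingular $S_{(n+1)}$,

$$\hat\beta_{n+1}=\hat\beta_n+\frac{K_{n+1}}{n+1}\big(Y_{n+1}-\vec x_{n+1}'\hat\beta_n\big)S_{(n+1)}^{-1}\vec x_{n+1}$$

whenever $\hat\beta_n$ solves its equation. The inverse is updated by a rank one formula.

With $H_n=\mathrm{diag}(1,h_n,\dots,h_n^p)$, we write

$$A_n=H_n^{-1}S_{(n)}H_n^{-1},\qquad U_n=\frac1n\sum_{t=1}^nK_t\,(Y_t-m(X_t))H_n^{-1}\vec x_t,\qquad N_n=A_n^{-1}U_n,\tag{2.1}$$

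with $N_n=0$ if $A_n$ is singular. Thus $N_n$ is the stochastic part of $H_n\hat\beta_n$.

## 3. Asymptotic analysis

Let $\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|$, the supremum being over $A\in\sigma(\xi_t,t\le0)$ and $B\in\sigma(\xi_t,t\ge k)$. A nondecreasing sequence of positive integers $\ell_t$ is called *admissible* if $\ell_t\le t/4$ for large $t$ and $\sum_t\alpha(\ell_t)/\ell_t<\infty$. Clustering near $x$ is measured by

$$\rho_k(h)=\sup E\,|g(\xi_0)\tilde g(\xi_k)|,$$

where $g(\xi_0)$ and $\tilde g(\xi_0)$ have second moments at most one and vanish when $|X_0-x|>h$.

Put $\mu_j=\int z^jK(z)dz$, $\nu_j=\int z^jK^2(z)dz$ and $\theta_j=1/(1-\nu j)$, with $\nu$ as in (B.2) below. Let $S=(\theta_{i+j}\mu_{i+j})$ and $\tilde S=(\theta_{i+j-1}\nu_{i+j})$, $0\le i,j\le p$. The following two assumptions are in force throughout.

**(B.1)** $K$ is bounded, measurable and vanishes outside $[-1,1]$, and $S$ is nonsingular. The density $f$ is continuous and positive at $x$.

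**(B.2)** $h_n\downarrow0$ is regularly varying with index $-\nu$, where $0\le\nu<1/(2p+1)$.

Dependence is controlled by one of two pairs of assumptions. The first pair involves no moments.

**(B.3)** For some $k_0$, $C$ and $h_0>0$, $\rho_k(h)\le Ch$ for all $k\ge k_0$ and $h\le h_0$. For $1\le k<k_0$, $\rho_k(h)\to0$ as $h\to0$.

**(B.4)** Some admissible sequence satisfies $\ell_th_t\to0$.

The second pair uses $\delta\ge2$ moments.

**(B.5)** $E|Y_0|^\delta<\infty$. The conditional densities of $X_0$ given $Y_0$, and of $(X_0,X_k)$ given $(Y_0,Y_k)$, are bounded uniformly in $k\ge1$.

**(B.6)** Either (B.4) holds, or $\delta>2$, $k^2\alpha(k)\to0$ and some admissible sequence satisfies $h_t\sum_{k\le\ell_t}\alpha(k)^{1-2/\delta}\to0$.

Statements involving $m$ also use

**(B.7)** $E|Y_0|<\infty$ and $m$ is $p+1$ times differentiable at $x$.

The matrix $S$ is positive definite when $K\ge0$ and $\mu_0>0$, because $S_{ij}=\int_0^1\!\int(s^{-\nu}z)^{i+j}K(z)\,dz\,ds$. In the same way $\tilde S$ is always positive definite.

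By the Cauchy–Schwarz inequality, (B.3) holds if $P(|X_k-x|\le h\mid\xi_0)\le Ch$ on $\{|X_0-x|\le h\}$ for all $k\ne0$. An example is an i.i.d. design independent of an arbitrary stationary noise. The same inequality covers the autoregression $Y_t=X_{t+1}$ of a Markov chain with bounded transition density, for which $\rho_1(h)\le C\sqrt h$ and $\rho_k(h)\le Ch$ for $k\ge2$.

The hypotheses of Corollary 1 of VV imply (B.2), (B.5) and (B.6). Indeed, finiteness of their limits $\lim n^{-1}\sum_{t\le n}(h_t/h_n)^j$, $j\le2p+1$, gives (B.2) by Karamata's theorem and its converse (Bingham *et al.* (1987), Sections 1.5–1.6). Their (A.6) and (A.7) give (B.5). Their (A.4) is $\sum k^\epsilon\alpha(k)^{1-2/\delta}<\infty$ for some $\epsilon>1-2/\delta$. By monotonicity it gives $k^2\alpha(k)\to0$, and hence (B.6) with $\ell_t=\lceil t/5\rceil$. Their (A.8) and (A.9) are not needed. Moreover, (B.2) allows the usual rate $\nu=1/(2p+3)$, which their conditions exclude for $p\ge2$.

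We first compare local sums with sums of independent terms. For real measurable functions $g_t$ such that $g_t(\xi_t)=0$ when $|X_t-x|>h_t$, put

$$\Delta(r,n,g)=\Big|E\exp\Big(i\sum_{r<t\le n}g_t(\xi_t)\Big)-\prod_{r<t\le n}E\exp(ig_t(\xi_t))\Big|.$$

**THEOREM 1.** (i) *Under* (B.3) *and* (B.4), $\sup_{n,g}\Delta(r,n,g)\to0$ *as* $r\to\infty$.

(ii) *Under* (B.5) *and* (B.6), *for each* $M<\infty$, *the same holds with the supremum restricted to those* $g$ *for which* $|g_t(\xi_t)|\le w_t(1+|Y_t|)$, *with constants satisfying* $\sum_{r<t\le n}w_t^2h_t\le M$.

Part (i) places no restriction on the size of the summands or on the horizon $n$. The design matrix and the bias are handled next.

**LEMMA 1.** *Under* (B.3)–(B.4), *or under* (B.5)–(B.6), $A_n\to f(x)S$ *in probability. If* (B.7) *also holds, then*

$$H_n(\hat\beta_n-\beta)=N_n+h_n^{p+1}(B+o_P(1)),\qquad B=\frac{m^{(p+1)}(x)}{(p+1)!}S^{-1}(\theta_j\mu_j)_{p+1\le j\le2p+1}.\tag{3.1}$$

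Let $\hat\beta_n^\circ$ be the estimator computed from independent copies of $\xi_0$.

**THEOREM 2.** *Assume* (B.3) *and* (B.4). *Let* $a_n>0$ *and* $b_n\in\mathbb R^{p+1}$ *satisfy* $a_n(1+|b_n|)=o(nh_n^p)$. *Then, for every continuous* $\phi$ *vanishing at infinity,*

$$E\phi\big(a_nH_n(\hat\beta_n-b_n)\big)-E\phi\big(a_nH_n(\hat\beta_n^\circ-b_n)\big)\longrightarrow0 .$$

*In particular, either normalized estimator converges in law if and only if the other does, and the limits agree.*

The condition on $a_n$ and $b_n$ serves only to make each fixed observation negligible. We now identify the limits, beginning with finite variance.

**THEOREM 3.** *Assume* (B.7), *and let* $\sigma_Y^2(u)=\mathrm{Var}(Y_0\mid X_0=u)$ *be finite and continuous at* $x$. *Suppose either that* (B.5) *and* (B.6) *hold for some* $\delta\ge2$, *or that* (B.3) *and* (B.4) *hold and, for some* $h_0>0$,

$$\lim_{M\to\infty}\ \sup_{h\le h_0}h^{-1}E\big[Y_0^2\,1\{|Y_0|>M,\ |X_0-x|\le h\}\big]=0.\tag{3.2}$$

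*Then*

$$\sqrt{nh_n}\,N_n\xrightarrow{\mathcal L}N\Big(0,\frac{\sigma_Y^2(x)}{f(x)}S^{-1}\tilde SS^{-1}\Big).$$

For heavier tails consider the model

$$Y_t=m(X_t)+\sigma(X_t)e_t.\tag{3.3}$$

Here $\sigma$ is continuous and positive at $x$, and $e_0$ is centered, nondegenerate and independent of $X_0$. No independence is imposed between different times. If $e_0$ is in the domain of attraction of a stable law of index $\gamma\in(1,2]$, its characteristic function $\varphi$ satisfies

$$1-\varphi(v)\sim\chi(v)L(1/|v|)\quad(v\to0),\qquad\chi(v)=|v|^\gamma(1-i\kappa\,\mathrm{sgn}\,v),\tag{3.4}$$

with $L>0$ slowly varying, $\kappa$ real, and $\kappa=0$ if $\gamma=2$ (Ibragimov and Linnik (1971), Section 2.6).

**THEOREM 4.** *Assume* (B.3), (B.4), (B.7) *and the model* (3.3).

(i) *Let* (3.4) *hold. Choose* $y_n\to\infty$ *with* $nh_nL(y_n)/y_n^\gamma\to1$, *and put* $a_n=nh_n/y_n$. *Then* $a_nN_n\xrightarrow{\mathcal L}f(x)^{-1}S^{-1}Z$, *where* $Z$ *is the stable vector with*

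$$Ee^{iu'Z}=\exp\Big\{-f(x)\sigma(x)^\gamma\int_0^1\!\!\int s^{-\nu}\chi\Big(s^\nu K(z)\sum_{j=0}^pu_j(s^{-\nu}z)^j\Big)dz\,ds\Big\}.\tag{3.5}$$

*For* $\gamma=2$, $Z\sim N(0,2f(x)\sigma^2(x)\tilde S)$.

(ii) *There are constants* $0<a_n=o(n)$ *such that* $a_nN_n$ *has a nonsingular centered normal limit if and only if* $e_0$ *is in the domain of attraction of the normal law.*

These results and (3.1) give the limit law of the estimator itself.

**COROLLARY 1.** *Under the hypotheses of Theorem 3, with* $a_n=\sqrt{nh_n}$, *or under those of Theorem 4*(i), *suppose that* $a_nh_n^{p+1}=O(1)$. *Then*

$$a_n\big[H_n(\hat\beta_n-\beta)-h_n^{p+1}B\big]$$

*converges in law to the limit given in that theorem.*

In the first case this is the conclusion of VV. The bound on $a_nh_n^{p+1}$ is used only to discard the remainder in (3.1). It is not stated in VV, but their argument needs it for the same purpose.

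## 4. Optimality study

In this section $h_n=c_0n^{-\nu}$ with $0<\nu<1/(2p+1)$, $K\ge0$ and $\mu_0=1$. For $\delta\ge2$ define

$$a^*(\delta,\nu)=\min\Big\{\frac{1-\nu}{\nu},\ \max\Big\{2,\frac{1-\nu}{1+\nu-2/\delta}\Big\}\Big\}.$$

Note that $a^*(2,\nu)=(1-\nu)/\nu$.

**THEOREM 5.** (i) *Let* $\alpha(k)=O(k^{-a})$. *Then* (B.4) *holds if* $a>(1-\nu)/\nu$, *and* (B.6) *holds if* $a>a^*(\delta,\nu)$.

(ii) *If* $0<a<a^*(\delta,\nu)$, *there is a process satisfying* (B.1) *and* (B.5), *with* $\alpha(k)=O(k^{-a})$, $m\equiv0$ *and constant* $\sigma_Y^2$, *for which* $\sqrt{nh_n}H_n\hat\beta_n$ *is not bounded in probability.*

(iii) *For* $\delta=2$, *this process can be chosen with an i.i.d. design independent of the responses. It then satisfies* (B.3) *and* (3.3), *so the conclusions of Theorems 2 and 4*(i) *can fail whenever* $a<(1-\nu)/\nu$.

The boundary case $a=a^*$ is not decided here.

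Table 1 compares the conditions for local linear fitting. In this setting, (A.4) of VV requires $a>(2\delta-2)/(\delta-2)$ and their (A.8) requires $a>4$.

*Table 1. Conditions on $a$ when $\alpha(k)\asymp k^{-a}$, $p=1$ and $\nu=1/5$.*

| Response | VV | This paper (optimal exponent) |
|---|---|---|
| No moments, under (B.3) | not covered | $a>4$ |
| $\delta=2$ | not covered | $a>4$ |
| $\delta=2.1$ | $a>22$ | $a>42/13$ |
| $\delta=2.5$ | $a>6$ | $a>2$ |
| $\delta\ge3$ | $a>4$ | $a>2$ |

## 5. Appendix: proofs

Positive constants $C$ may change from line to line, and symbols introduced within a proof are local to it. Write

$$z_t=(X_t-x)/h_t,\qquad I_t=1\{|z_t|\le1\},\qquad d_{n,t}=h_t/h_n\ge1 .$$

For large $t$ we have $EI_t\le Ch_t$. We use the following consequences of regular variation (Bingham *et al.* (1987), Chapter 1). First, $nh_n^{2p+1}\to\infty$. Second, $h_s\le2h_t$ for $t/2\le s\le t$ and large $t$. Third, for $0<\epsilon\le1$ and $j\le2p+1$,

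$$\frac1n\sum_{t\le\epsilon n}d_{n,t}^j\to\theta_j\epsilon^{1-\nu j},\qquad\max_{\epsilon n\le t\le n}|d_{n,t}-(t/n)^{-\nu}|\to0.\tag{5.1}$$

For complex variables we put $\mathrm{Cov}(U,V)=EUV-EU\,EV$. If $U$ and $V$ depend on times $\le s$ and $\ge s+k$, respectively, then (Ibragimov and Linnik (1971), Section 17.2)

$$|\mathrm{Cov}(U,V)|\le16\,\alpha(k)\|U\|_\infty\|V\|_\infty.\tag{5.2}$$

**PROOF OF THEOREM 1.** Let $F_t=\exp(ig_t(\xi_t))$ and $W_t=F_t-1$, so that $|W_t|\le2I_t$. For $s<t$, let $c(s,t)$ be the supremum of $|\mathrm{Cov}(UW_s,W_t)|$ over $|U|\le1$ measurable with respect to $\sigma(\xi_u,u<s)$.

*Step 1. An inequality for products.* Divide $(r,n]$ into consecutive intervals $B_1,\dots,B_J$, with $B_0=\emptyset$. Put

$$\psi_j=\prod_{t\in B_j}EF_t,\qquad\Gamma_j=\sum_{t\in B_j}\ \sum_{s\in B_{j-1}\cup B_j,\ s<t}c(s,t).$$

We claim that

$$\Delta(r,n,g)\le16\sum_{j=3}^J\alpha(|B_{j-1}|)+3\sum_{j=1}^J\Gamma_j\prod_{l>j}|\psi_l|.\tag{5.3}$$

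Let $P_j$ be the product of the $F_t$ over $B_1\cup\dots\cup B_j$, with $P_0=P_{-1}=1$, and let $D_j=\prod_{t\in B_j}F_t-\psi_j$. Then

$$EP_J-\prod_j\psi_j=\sum_jE(P_{j-1}D_j)\prod_{l>j}\psi_l .$$

With $R_j=P_{j-1}-P_{j-2}+EP_{j-2}$ we have $|R_j|\le3$ and

$$E(P_{j-1}D_j)=\mathrm{Cov}(P_{j-2},D_j)+E(R_jD_j).$$

The covariance vanishes for $j\le2$. Otherwise it equals $\mathrm{Cov}(P_{j-2},\prod_{B_j}F_t)$, whose modulus is at most $16\alpha(|B_{j-1}|)$ by (5.2).

For the second term let $G_t=\prod_{s\in B_j,s<t}F_s$. Telescoping gives

$$D_j=\sum_{t\in B_j}G_t(W_t-EW_t)\prod_{s\in B_j,s>t}EF_s,$$

so $|E(R_jD_j)|\le\sum_{t\in B_j}|\mathrm{Cov}(R_jG_t,W_t)|$. Telescoping again,

$$R_jG_t=EP_{j-2}+\sum_{s\in B_{j-1}}\Big(\prod_{r<u<s}F_u\Big)W_s+\sum_{s\in B_j,s<t}R_jG_sW_s .$$

The first term is constant. Each coefficient of $W_s$ depends on times before $s$ and has modulus at most 3. Hence $|E(R_jD_j)|\le3\Gamma_j$, which proves (5.3).

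*Step 2. Choice of blocks.* Take the admissible sequence from (B.4) or (B.6), and let $r$ be large. Construct $B_j=(n_{j-1},n_j]$ backwards from $n_J=n$ by

$$n_{j-1}=\max(r,\ n_j-\ell_{n_j}).$$

For $j\ge2$ we have $|B_j|=\ell_{n_j}$, and monotonicity gives $\alpha(|B_j|)\le\sum_{t\in B_j}\alpha(\ell_t)/\ell_t$. The first sum in (5.3) is therefore at most $\sum_{t>r}\alpha(\ell_t)/\ell_t$, which tends to zero.

The pairs in $\Gamma_j$ satisfy $t-s\le2\ell_{n_j}$ and $s\ge n_j/2$. In particular,

$$h_{n_j}\le h_t\le h_s\le2h_{n_j}.\tag{5.4}$$

From now on, $o(1)$ refers to $r\to\infty$ and is uniform in $n$, $j$ and $g$.

*Step 3. Proof of* (i). Put $v_t=E|W_t|^2$ and $\lambda_j=\sum_{t\in B_j}v_t$. Then $\lambda_j\le C\ell_{n_j}h_{n_j}\le1$. Since $(E|W_t|)^2\le v_tEI_t\le v_t/2$,

$$|EF_t|^2=1-v_t+|EW_t|^2\le1-v_t/2 .$$

Thus $|\psi_j|\le e^{-\lambda_j/4}$. By (5.4) and the definition of $\rho_k$,

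$$c(s,t)\le E|W_sW_t|+E|W_s|\,E|W_t|\le\big(\rho_{t-s}(2h_{n_j})+Ch_{n_j}\big)\frac{v_s+v_t}2 .$$

For a given lag, each index occurs in at most two pairs. Assumptions (B.3) and (B.4) therefore give

$$\Gamma_j\le\Big(C\ell_{n_j}h_{n_j}+\sum_{k<k_0}\rho_k(2h_{n_j})\Big)(\lambda_{j-1}+\lambda_j)=o(1)(\lambda_{j-1}+\lambda_j).$$

Let $\Lambda_j=\sum_{l>j}\lambda_l$. Then $\sum_j\lambda_je^{-\Lambda_{j-1}/4}\le\int_0^\infty e^{-y/4}dy=4$. As every $\lambda_j\le1$, it follows that

$$\sum_j(\lambda_{j-1}+\lambda_j)e^{-\Lambda_j/4}\le4e^{1/2}+4e^{1/4}.$$

The second sum in (5.3) is thus $o(1)$, however large $\sum_tv_t$ may be.

*Step 4. Proof of* (ii). Put $V_t=1+|Y_t|$, $G(u)=P(V_0>u)$, $h=h_{n_j}$ and $k=t-s$. Since $|W_t|\le w_tV_tI_t$, we may write

$$W_t=w_t\int_0^\infty\tilde W_t\,1\{V_t>u\}\,du,\qquad|\tilde W_t|\le I_t,$$

with $\tilde W_t$ a function of $\xi_t$. By (5.2), (B.5) and (5.4),

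$$c(s,t)\le Cw_sw_t\iint\min\big\{\alpha(k),\ h^2[P(V_s>u,V_t>v)+G(u)G(v)]\big\}\,du\,dv.\tag{5.5}$$

The double integral is at most $2h^2EV_0^2$. Under (B.4), its sum over $k\le2\ell_{n_j}$ is therefore $o(1)h$. We show that the same is true under the second alternative of (B.6).

By the definition of $\alpha$,

$$P(V_s>u,V_t>v)\le G(u)G(v)+\min\{\alpha(k),G(u),G(v)\}.$$

If $Q$ is the upper quantile function of $V_0$, Hölder's inequality gives

$$\iint\min\{\alpha(k),G(u),G(v)\}\,du\,dv=\int_0^{\alpha(k)}Q^2(y)\,dy\le C\alpha(k)^{1-2/\delta}.$$

Choose $\omega\in(1/2,1-1/\delta)$. Then $\int G^{1-\omega}<\infty$, because $G(u)\le Cu^{-\delta}$. Using $\min(y,y')\le y^\omega y'^{\,1-\omega}$, we bound the double integral in (5.5) by

$$C\min\{h^2,\ \alpha(k)^\omega h^{2-2\omega}\}+Ch^2\alpha(k)^{1-2/\delta}.$$

The second term sums over $k\le2\ell_{n_j}$ to $o(1)h$, by (B.6) and the monotonicity of $\alpha$. For every $\epsilon>0$, the minimum sums to at most

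$$\epsilon h+h^{2-2\omega}\sum_{k>\epsilon/h}\alpha(k)^\omega=\epsilon h+o(1)h,$$

since $\alpha(k)=o(k^{-2})$ and $2\omega>1$. This proves the assertion.

In both cases, $2w_sw_t\le w_s^2+w_t^2$ and (5.4) now yield

$$\Gamma_j\le o(1)\sum_{t\in B_{j-1}\cup B_j}w_t^2h_t .$$

Hence $\sum_j\Gamma_j=o(1)M$, and (5.3) completes the proof. □

We shall apply Theorem 1 in the following form.

**(C)** Let $g_{n,t}(\xi_t)$ vanish when $I_t=0$, and tend to zero in probability as $n\to\infty$ for each fixed $t$. When working under (B.5)–(B.6), suppose also that, for some $r_0$, $|g_{n,t}(\xi_t)|\le w_{n,t}(1+|Y_t|)$ for $t>r_0$, with $\sum_{r_0<t\le n}w_{n,t}^2h_t=O(1)$. Then the characteristic functions of $\sum_{t\le n}g_{n,t}(\xi_t)$ under dependent and under independent sampling differ by $o(1)$ at every point.

To see this, discard the first $r$ terms, let $n\to\infty$, and then let $r\to\infty$.

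**PROOF OF LEMMA 1.** For $0\le j\le2p+1$ put $s_{n,j}=n^{-1}\sum_{t\le n}(d_{n,t}z_t)^jK_t$. Each fixed term tends to zero, since $nh_n^j\to\infty$. By (5.1), the part with $t\le\epsilon n$ has $L^1$ norm at most $C\epsilon^{1-\nu j}+o(1)$.

The terms with $t>\epsilon n$ are bounded by $C_\epsilon I_t/(nh_n)$. Under independence their sum has variance $O(1/(nh_n))$, and its mean tends to $f(x)\mu_j\int_\epsilon^1s^{-\nu j}ds$. By (C), it converges in probability to the same constant under dependence. Letting $\epsilon\to0$ gives $s_{n,j}\to f(x)\theta_j\mu_j$ in probability. Hence $A_n\to f(x)S$. The argument also covers independent data.

Under (B.7), write

$$m(X_t)=\vec x_t'\beta+(\beta_{p+1}+\eta(X_t))(X_t-x)^{p+1},$$

where $\beta_{p+1}=m^{(p+1)}(x)/(p+1)!$ and $\eta(u)\to0$ as $u\to x$. When $A_n$ is nonsingular,

$$H_n(\hat\beta_n-\beta)=N_n+h_n^{p+1}A_n^{-1}\big[\beta_{p+1}(s_{n,p+1},\dots,s_{n,2p+1})'+R_n\big],$$

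with $|R_n|\le Cn^{-1}\sum_td_{n,t}^{2p+1}|\eta(X_t)|I_t/h_t$. For fixed large $r$, the first $r$ terms of this bound tend to zero. The rest have total expectation at most $C\sup_{|u-x|\le h_r}|\eta(u)|$. Thus $R_n=o_P(1)$, and (3.1) follows. □

**PROOF OF THEOREM 2.** When $A_n$ is nonsingular, $a_nH_n(\hat\beta_n-b_n)=A_n^{-1}G_n$, where

$$G_n=\frac{a_n}n\sum_{t\le n}K_t\,(Y_t-\vec x_t'b_n)H_n^{-1}\vec x_t .$$

Each fixed term is almost surely $O(a_n(1+|b_n|)/(nh_n^p))=o(1)$. By (C), the characteristic functions of $G_n$ and of its independent version $G_n^\circ$ differ by $o(1)$ pointwise.

Dominated convergence gives $E\psi(G_n)-E\psi(G_n^\circ)\to0$ when $\psi$ is the Fourier transform of an integrable function. These transforms are uniformly dense among continuous functions vanishing at infinity. We may therefore take $\psi(z)=\phi(f(x)^{-1}S^{-1}z)$.

Finally, $\sup_z|\phi(Az)-\phi(A_0z)|\to0$ as $A$ tends to a nonsingular matrix $A_0$. Lemma 1, applied to both samples, completes the proof. □

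For the next two proofs fix $u\in\mathbb R^{p+1}$ and put

$$q_{n,t}(z)=d_{n,t}^{-1}K(z)\sum_{j=0}^pu_j(d_{n,t}z)^j .$$

Then $u'U_n=(nh_n)^{-1}\sum_tq_{n,t}(z_t)(Y_t-m(X_t))$, and

$$|q_{n,t}|\le Cd_{n,t}^{p-1},\qquad(nh_n)^{-1/2}\max_{t\le n}d_{n,t}^{p-1}\to0.\tag{5.6}$$

The limit follows from $nh_n\to\infty$ for $p\le1$, and from $nh_n^{2p-1}\to\infty$ for $p\ge2$.

**PROOF OF THEOREM 3.** Assumption (B.5) implies (3.2), so (3.2) holds in both cases. Let $g_{n,t}=(nh_n)^{-1/2}q_{n,t}(z_t)(Y_t-m(X_t))$. Each fixed term tends to zero by (5.6).

Choose $r_0$ so that $m$, $f$ and $\sigma_Y^2$ are bounded on $[x-h_{r_0},x+h_{r_0}]$ and $h_{r_0}\le h_0$. For $t>r_0$, we have $|g_{n,t}|\le w_{n,t}(1+|Y_t|)I_t$ with $w_{n,t}=C(nh_n)^{-1/2}d_{n,t}^{p-1}$. Moreover,

$$\sum_tw_{n,t}^2h_t=Cn^{-1}\sum_td_{n,t}^{2p-1}=O(1).$$

By (C), we may suppose that the observations are independent.

The terms with $t>r_0$ are centered. By (5.1) and Toeplitz's lemma, their variances add up to

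$$\sum_{i,j}u_iu_j\,\frac1n\sum_{r_0<t\le n}d_{n,t}^{i+j-1}\int z^{i+j}K^2(z)(f\sigma_Y^2)(x+h_tz)\,dz\longrightarrow f(x)\sigma_Y^2(x)\,u'\tilde Su .$$

For each $\epsilon>0$, the Lindeberg sum is at most

$$C\sum_{t>r_0}w_{n,t}^2E\big[Y_t^2I_t\,1\{1+|Y_t|>\epsilon/\textstyle\max_sw_{n,s}\}\big].$$

This tends to zero by (3.2) and (5.6). The Cramér–Wold device and Lemma 1 give the result. □

**PROOF OF THEOREM 4.** Choose $r_0$ so that $f$ and $\sigma$ are bounded on $[x-h_{r_0},x+h_{r_0}]$.

*Step 1. Proof of* (i). Since $e_0$ is nondegenerate, $\mathrm{Re}(1-\varphi(v))\ge cv^2$ near zero for some $c>0$. Also $nh_n\mathrm{Re}(1-\varphi(1/y_n))\to1$. Hence $\sqrt{nh_n}=O(y_n)$, and $\max_t\|q_{n,t}\|_\infty/y_n\to0$ by (5.6). Now

$$a_nu'U_n=\sum_tq_{n,t}(z_t)\sigma(X_t)e_t/y_n .$$

By (C), it is enough to treat independent observations and the indices $t>r_0$. The characteristic function at 1 is then $\prod_t(1-\pi_{n,t})$, where

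$$\pi_{n,t}=\frac{d_{n,t}}n\int_{-1}^1f(x+h_tz)\,nh_n\Big[1-\varphi\Big(\frac{q_{n,t}(z)\sigma(x+h_tz)}{y_n}\Big)\Big]dz$$

and $\max_t|\pi_{n,t}|\to0$.

Fix $\eta\in(0,1)$ with $(p-1)(2+\eta)\le2p$. By (3.4) and Potter's bounds (Bingham *et al.* (1987), Theorem 1.5.6),

$$nh_n|1-\varphi(v/y_n)|\le C\max(|v|^{\gamma-\eta},|v|^{\gamma+\eta})$$

whenever $n$ is large and $|v|/y_n$ is small. Together with the uniform convergence theorem for $L$, this shows that $nh_n(1-\varphi(v/y_n))\to\chi(v)$ uniformly on bounded sets. It also gives $|\pi_{n,t}|\le Cd_{n,t}^{2p+1}/n$.

By (5.1), $\sum_t|\pi_{n,t}|$ is bounded, and the indices $t\le\epsilon n$ contribute at most $C\epsilon^{1-\nu(2p+1)}+o(1)$. The remaining indices form a Riemann sum for the integral in (3.5) over $\epsilon\le s\le1$. Letting $\epsilon\to0$, we find that $\prod_t(1-\pi_{n,t})$ tends to (3.5), which is continuous in $u$. Thus $a_nU_n\to Z$ in law, and Lemma 1 proves (i).

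For $\gamma=2$, the double integral in (3.5) equals $u'\tilde Su$. Since $a_n=O(\sqrt{nh_n})$, this also proves sufficiency in (ii).

*Step 2. Necessity in* (ii). Suppose that $a_nN_n$ has a nonsingular centered normal limit. By Lemma 1, so has $a_nU_n$. Its first coordinate gives

$$b_n^{-1}\sum_{t\le n}\zeta_t\xrightarrow{\mathcal L}N(0,\tau^2),\qquad\zeta_t=K_t\sigma(X_t)e_t,\quad b_n=n/a_n\to\infty,\quad\tau>0 .$$

By (C), the same holds for independent $\zeta_t$. The array $\zeta_t/b_n$ is infinitesimal, because $P(\zeta_t\ne0)\to0$ and $b_n\to\infty$. Convergence of types then gives $b_{n+1}/b_n\to1$. The normal convergence criterion (Kallenberg (2002), Theorem 5.15) gives

$$\sum_{t\le n}P(|\zeta_t|>\epsilon b_n)\to0\quad(\epsilon>0),\qquad\sum_{t\le n}\mathrm{Var}\big(b_n^{-1}\zeta_t1\{|\zeta_t|\le b_n\}\big)\to\tau^2.\tag{5.7}$$

Put $y_n=b_nh_n$, so that $y_{n+1}/y_n\to1$. For some $c>0$ and all large $t$, $P(|K(z_t)|\sigma(X_t)\ge c)\ge ch_t$. Restricting the first sum in (5.7) to $t\ge n/2$, we obtain

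$$nh_nP(|e_0|>\epsilon y_n)\to0\quad\text{for every }\epsilon>0 .$$

As $e_0$ is nondegenerate, this forces $y_n\to\infty$.

Let $G(y)=E\min(e_0^2,y^2)$. For $r_0<t\le n$ we have $b_nh_t\ge y_n$, so

$$E\min(\zeta_t^2/b_n^2,1)\le Ch_tG(y_n)/y_n^2 .$$

The second limit in (5.7), together with (5.1), shows that $nh_nG(y_n)/y_n^2$ is bounded away from zero. Consequently $y_n^2P(|e_0|>y_n)/G(y_n)\to0$.

Every large $y$ lies in $[y_n,2y_n]$ for the last $n$ with $y_n\le y$. By monotonicity, $y^2P(|e_0|>y)/G(y)\to0$ as $y\to\infty$. Equivalently,

$$y^2P(|e_0|>y)=o\big(E[e_0^21\{|e_0|\le y\}]\big).$$

This is Lévy's criterion for the domain of attraction of the normal law (Ibragimov and Linnik (1971), Section 2.6). □

**PROOF OF THEOREM 5.**

*Step 1. Sufficiency.* The sequence $\ell_t=\lceil t^\lambda\rceil$ is admissible when $1/(a+1)<\lambda<1$. If $a>(1-\nu)/\nu$, we may take $\lambda<\nu$, and (B.4) follows.

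If instead $a^*<a\le(1-\nu)/\nu$, then $\delta>2$, $a>2$ and $1-a(1-2/\delta)<\nu(a+1)$. For $\lambda$ close to $1/(a+1)$,

$$h_t\sum_{k\le\ell_t}\alpha(k)^{1-2/\delta}\le Ct^{-\nu}(\log t)\big(1+t^{\lambda(1-a(1-2/\delta))}\big)\to0 .$$

This proves (i).

*Step 2. Construction.* As in the counterexamples of Doukhan *et al.* (1994), we use rare long periods during which the process keeps one sign. Let $\tau_i,R_i,\zeta_i$, $i\in\mathbb Z$, be mutually independent. The $\tau_i$ are positive integers with $P(\tau_i\ge k)=k^{-a-1}$, the $R_i$ are fair signs, and the $\zeta_i$ are uniform on $[-1,1]$.

Call $[i,i+\tau_i)$ burst $i$. Almost surely, each time $t$ is covered by finitely many bursts, among them burst $t$. Let $i(t)$ index the longest one, taking the latest in a tie, and put $M_t=\tau_{i(t)}$. Then

$$P(M_t\ge k)\le\sum_{j\ge0}P(\tau_0\ge\max(k,j+1))\le Ck^{-a}.\tag{5.8}$$

For constants $b,c\ge0$ define the stationary process

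$$X_t=x+\zeta_tM_t^{-c},\qquad Y_t=R_{i(t)}M_t^b .$$

The probability that a burst $i\le0$ covers time $k$ is $O(k^{-a})$. Outside this event, $(\xi_t)_{t\ge k}$ equals the sequence constructed from the indices $i\ge1$ alone, which is independent of $(\xi_t)_{t\le0}$. Hence $\alpha(k)=O(k^{-a})$. By symmetry, $m\equiv0$.

We shall choose $b$, $c$ and $\lambda>0$ so that

$$2(b+c)<a,\qquad\lambda(a+1)<1,\qquad\lambda c<\nu,\qquad\lambda(1-a+2b+2c)>\nu.\tag{5.9}$$

These inequalities imply $\lambda>\nu$. If $a<a^*$, at least one of the following cases applies.

*Case I:* $a<(1-\nu)/(1+\nu-2/\delta)$. Take $c=0$, and take $b$ and $\lambda$ slightly below $a/\delta$ and $1/(a+1)$. Then (5.9) holds, and $E|Y_0|^\delta<\infty$ by (5.8). The design is i.i.d. uniform and independent of the responses. Hence (B.1), (B.3), (B.5) and (3.3) hold, and $\sigma_Y^2$ is constant. For $\delta=2$, this case covers every $a<a^*$.

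*Case II:* $a<\min\{2,(1-\nu)/\nu\}$. Take $b=0$, $\nu<\lambda<\min\{1/(a+1),2\nu/a\}$, and $c$ slightly below $a/2$. Then (5.9) holds and $EM_0^{2c}<\infty$. The density

$$f(u)=\tfrac12E\big[M_0^c\,1\{|u-x|\le M_0^{-c}\}\big]$$

is bounded, and is continuous and positive at $x$. The sign $Y_0$ is independent of $X_0$, so $\sigma_Y^2\equiv1$.

Given all lengths and signs, $(X_0,X_k)$ has density at most $(M_0M_k)^c/4$, whose expectation is at most $EM_0^{2c}/4$. Each of the four values of $(Y_0,Y_k)$ has probability at least

$$\tfrac14P(i(k)=k)\ge\tfrac14\prod_{j\ge1}P(\tau_0\le j)>0 .$$

Dividing the first bound by the second proves (B.5).

*Step 3. Failure of tightness.* The first coordinate $T_{0,n}$ of $T_{(n)}$ satisfies

$$nT_{0,n}=\sum_iR_i\tau_i^bG_i,\qquad G_i=\sum_{1\le t\le n,\ i(t)=i}K_t .$$

The signs $R_i$ are independent of the family $(\tau_i,G_i)_{i\in\mathbb Z}$.

Put $w=\lceil n^\lambda\rceil$. Call $i\in(n/2,3n/4]$ a candidate if $w\le\tau_i\le2w$. The number of candidates is binomial, with mean of order $nw^{-a-1}\to\infty$. For large $n$, their bursts lie in $(n/2,n]$.

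Given that $i$ is a candidate, the probability that another burst of length at least $w$ meets burst $i$ is $O(w^{-a})$. This follows from (5.8) for earlier bursts and from a union bound for later ones. If there is no such burst, then $i(t)=i$ throughout burst $i$.

In that event, condition on all the lengths. The variables $X_t-x$ in burst $i$ are independent and uniform on $[-\tau_i^{-c},\tau_i^{-c}]$. This interval contains $[-h_t,h_t]$ for large $n$, because $\lambda c<\nu$. Hence $G_i$ has conditional mean $\tau_i^{1+c}/2$ and conditional variance at most $C\tau_i^{1+c}/h_n$. Since $\lambda>\nu$, Chebyshev's inequality gives $G_i\ge w^{1+c}/4$ with probability tending to one, uniformly in $i$.

The expected number of candidates for which this lower bound fails is thus $o(nw^{-a-1})$. By Markov's inequality, there is $c_1>0$ such that, with probability tending to one,

$$\sum_i\tau_i^{2b}G_i^2\ge c_1\,n\,w^{1-a+2b+2c}.$$

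For real numbers $y_i$, the Paley–Zygmund inequality gives $P\{(\sum R_iy_i)^2\ge\frac12\sum y_i^2\}\ge1/12$. Therefore, with probability at least $1/12-o(1)$,

$$nh_nT_{0,n}^2\ge\tfrac12c_1h_nw^{1-a+2b+2c},$$

and the right side tends to infinity by (5.9).

On the other hand, $H_n^{-1}T_{(n)}=A_nH_n\hat\beta_n$, and $A_n=O_P(1)$ by (5.1) and the boundedness of $f$. So $\sqrt{nh_n}H_n\hat\beta_n$ is not bounded in probability, which proves (ii).

In Case I with $\delta=2$, the errors have finite variance, and Theorem 3 shows that $\sqrt{nh_n}H_n\hat\beta_n^\circ$ is asymptotically normal. Since $m\equiv0$, this proves (iii). □
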